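\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\sloppy

\title{A Short Proof of the Sleeping Experts and Bandits Regret Bounds for Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang adapted two sleeping experts and bandits strategies, FTAL and AUER, to select a policy from a finite set in a constrained Markov decision process with bounded rewards and costs. His finite-time bounds on their expected performance rest on two regret theorems of Kleinberg, Niculescu-Mizil, and Sharma. We prove both bounds directly, with ties allowed and with explicit constants, from Hoeffding's inequality and one elementary integral. The rates $O(1/N)$ and $O(\ln N/N)$ of convergence to the optimal value follow, up to the horizon truncation error, if the horizon is long enough and some optimal policy is strictly feasible. Under the same conditions FTAL converges almost surely. Its error probability decays exponentially if, in addition, no truncated constraint value equals the threshold. Two-policy examples show that the original claims of an exponential rate and of convergence to the optimal value fail without some such condition.
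\end{abstract}

\begin{IEEEkeywords}
constrained Markov decision processes, simulation, sleeping experts and bandits, regret
\end{IEEEkeywords}

\section{Introduction}

Let a controlled system evolve by $x_{t+1}=f(x_t,a_t,w_t)$ from a fixed initial state, where the disturbances $w_t$ are independent and uniform on $[0,1]$. A nonempty finite set $\Pi$ of stationary policies is given. The one-period reward $R$ and cost $C$ take values in $[0,R_{\max}]$ and $[0,C_{\max}]$. With discount factors $\gamma,\beta\in(0,1)$, the \emph{value} and the \emph{constraint value} of $\pi\in\Pi$ are
\[
V^\pi=E\Bigl[\sum_{t=0}^\infty\gamma^tR(x_t,\pi(x_t),w_t)\Bigr],\qquad
J^\pi=E\Bigl[\sum_{t=0}^\infty\beta^tC(x_t,\pi(x_t),w_t)\Bigr].
\]
As in~\cite{chang}, both discounted sums are scaled to lie in $[0,1]$ on every path. Keeping only the terms with $t<H$ defines $V^\pi_H$ and $J^\pi_H$, and
\begin{equation}
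0\le V^\pi-V^\pi_H\le r_H:=\frac{\gamma^HR_{\max}}{1-\gamma},\qquad
0\le J^\pi-J^\pi_H\le\alpha_H:=\frac{\beta^HC_{\max}}{1-\beta}.
\label{eq:trunc}
\end{equation}

For a threshold $K>0$, put $\Pi_f^\epsilon=\{\pi\in\Pi:J^\pi\le K+\epsilon\}$. A policy is \emph{$\epsilon$-feasible optimal} if it maximizes $V^\pi$ over some nonempty set between $\Pi_f^{-\epsilon}$ and $\Pi_f^\epsilon$. The goal in this constrained Markov decision process is to find a $0$-feasible optimal policy.

Chang~\cite{chang} proposed to estimate $\Pi_f^0$ at iteration $n$ by a simulated set $S_n$, whose members are called awake. A policy $\pi(n)$ is then picked from $S_n$ by one of two rules from~\cite{kleinberg}, follow-the-awake-leader (FTAL) or awake-upper-estimated-reward (AUER). His main result bounds the expected performance as follows. Let $\Delta_\pi^+$ and $\Delta_\pi^-$ be the distances from $V^\pi_H$ to the next larger and the next smaller truncated value in $\Pi$, infinite if there is none. Then for all $\delta\ge0$ and $N\ge2$, conditionally on any sequence of nonempty sets $S_n$,
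\begin{align}
0&\le\frac1N\sum_{n=1}^N\Bigl(\max_{\pi\in S_n}V^\pi_H-E[V_H^{\pi(n)}]\Bigr)\nonumber\\
&\le2\delta+\frac{c_N}{N}\sum_{\pi\in\Pi}
\Bigl(\frac1{\max\{\delta,\Delta^+_\pi\}}+\frac1{\max\{\delta,\Delta^-_\pi\}}\Bigr),
\label{eq:chang}
\end{align}
where $c_N=O(1)$ for FTAL and $c_N=O(\ln N)$ for AUER~\cite[Theorems 3.3 and 3.4]{chang}.\footnote{We refer throughout to the arXiv version of~\cite{chang}. There the sums are indexed by rank. We rank by $V_H^\pi$, the quantity that defines the gaps, and omit terms that refer to a nonexistent rank.}

In~\cite{chang}, (\ref{eq:chang}) is obtained by citing Kleinberg et al.~\cite[Theorems 6 and 12]{kleinberg}. Their analysis sorts the experts and counts misleading estimates for every pair of ranks. This leads to double sums involving inverse squared gaps. A separate lemma reduces these to sums over consecutive gaps, and a refinement handles small gaps and ties.

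Our proof needs none of these steps. We bound the loss of an iteration by the error of one sample mean that is updated in that iteration. No sample mean can be used twice, so it suffices to add up the errors of each policy separately, which takes one integral. This gives (\ref{eq:chang}) with $c_N=10$ for FTAL, $c_N=11+64\ln N$ for AUER, and $\delta$ in place of $2\delta$. The whole argument consists of Lemma~\ref{lem:sum} and Theorems~\ref{thm:ftal} and~\ref{thm:auer}, and it adds no assumption.

We also treat the other claims of~\cite{chang}. Two of them are false as stated, namely the exponential bound in its Theorem 3.2 and the convergence to the optimal value under the sole assumption $\Pi_f^0\ne\emptyset$. Both can fail when a constraint value equals $K$. We give counterexamples and prove corrected statements in Theorem~\ref{thm:as} and Corollary~\ref{cor:opt}.

The ingredients are familiar. Bounding the loss of an empirical maximizer by twice an estimation error is standard in statistical learning. Drawing all samples in advance is a standard device for bandits~\cite{lattimore}, and the optimism step for AUER goes back to Auer et al.~\cite{auer}. The closest argument we know is that of Kveton et al.~\cite{kveton} for matroid bandits. They sum the losses of each item along its sample counter and obtain an inverse gap from a telescoping sum over sorted gaps. Similar accounting appears in Chen et al.~\cite{chen}. Those arguments use confidence radii, which carry a factor $\ln N$. Here the accounting is applied to the random errors themselves, so it also gives the constant regret of FTAL.

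\section{Algorithm}

We recall the two algorithms of~\cite{chang} in a common form. Fix $H<\infty$. Each policy has an i.i.d.\ sequence of $H$-step discounted cost samples and an i.i.d.\ sequence of $H$-step discounted reward samples. The reward samples come from separate simulations and are independent of all cost samples. We regard the sequences as drawn in advance and revealed in order. Let $\hat J^\pi_s$ and $\hat V^\pi_s$ be the means of their first $s$ entries, and let $\tau_n(\pi)$ be the number of reward samples of $\pi$ revealed before iteration $n$.

\noindent\textbf{FTAL ($\lambda=0$) and AUER ($\lambda=8$).} For $n=1,2,\ldots$:
\begin{itemize}
\item[1.] \textbf{Feasible-Policy Set Estimation:} Reveal one cost sample of every policy and put $S_n=\{\pi\in\Pi:\hat J^\pi_n\le K\}$. If $S_n=\emptyset$, take any $\pi(n)\in\Pi$ and end the iteration.
\item[2.] \textbf{Feasible Optimal Policy Estimation:} If some $\pi\in S_n$ has $\tau_n(\pi)=0$, let $\pi(n)$ be such a policy. Otherwise let $\pi(n)$ maximize over $S_n$ the index
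\[
U_n(\pi)=\hat V^\pi_{\tau_n(\pi)}+\sqrt{\frac{\lambda\ln n}{\tau_n(\pi)}}.
\]
\item[3.] \textbf{Update:} FTAL reveals one reward sample of every policy in $S_n$. AUER reveals one reward sample of $\pi(n)$.
\end{itemize}

We write $E_S$ and $\Pr_S$ for expectation and probability given the sets $\{S_n\}$. These sets depend only on the cost samples, so the conditioning does not change the law of the reward samples.

\section{Convergence Analysis}

Hoeffding's inequality~\cite{hoeff} states that if $\hat\mu_s$ is the average of $s$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then for $y\ge0$ each of $\Pr\{\hat\mu_s\ge\mu+y\}$ and $\Pr\{\hat\mu_s\le\mu-y\}$ is at most $e^{-2sy^2}$. We also use $\sum_{s\ge1}e^{-cs}\le1/c$ for $c>0$.

For completeness we begin with the estimate on $S_n$ from~\cite[Theorem 3.1]{chang}, which follows Wang and Ahmed~\cite{wang}.

\begin{thm}
\label{thm:set}
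If $\epsilon>\alpha_H$, then
$\Pr\{\Pi_f^{-\epsilon}\subseteq S_N\subseteq\Pi_f^\epsilon\}\ge1-2|\Pi|e^{-2(\epsilon-\alpha_H)^2N}$.
\end{thm}
\begin{IEEEproof}
By (\ref{eq:trunc}), both inclusions hold if $|\hat J_N^\pi-J_H^\pi|\le\epsilon-\alpha_H$ for all $\pi$. Apply Hoeffding's inequality and a union bound.
\end{IEEEproof}

Let $\Gamma$ be the least positive difference between two values $V^\pi$, infinite if there is none. We say that \emph{condition (M) holds with $\kappa>0$} if there is a $0$-feasible optimal policy $\pi^*$ such that
\[
J_H^{\pi^*}\le K-\kappa,\qquad\text{and}\qquad J_H^\pi\ge K+\kappa\quad\text{for all }\pi\notin\Pi_f^0.
\]
If some $0$-feasible optimal policy has $J^{\pi^*}<K$, then by (\ref{eq:trunc}) condition (M) holds for all large $H$ with one $\kappa$. Under (M), Hoeffding's inequality gives
\begin{equation}
\Pr\{\pi^*\in S_n\subseteq\Pi_f^0\}\ge1-|\Pi|e^{-2\kappa^2n}.
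\label{eq:M}
\end{equation}

\subsection{The FTAL algorithm performance}

We first consider the policy selected at iteration $N$. The next theorem replaces~\cite[Theorem 3.2]{chang} and allows equal values. It is not used in the proof of (\ref{eq:chang}).

\begin{thm}
\label{thm:as}
Let $\{\pi(n)\}$ be generated by FTAL, and assume $\Pi_f^0\ne\emptyset$ and $r_H<\Gamma$.
\begin{itemize}
\item[(a)] If $\epsilon>\alpha_H$ and $\Pi_f^{-\epsilon}\ne\emptyset$, then almost surely $\pi(N)$ is $\epsilon$-feasible optimal for all large $N$. Under (M), this conclusion holds with $\epsilon=0$.
\item[(b)] Suppose $|J_H^\pi-K|\ge\kappa>0$ for all $\pi\in\Pi$. Put $F=\{\pi:J^\pi_H\le K\}$, $\Delta^\pi=\max_{\pi'\in F}V^{\pi'}-V^\pi$, and $\rho_\pi=\min\{\kappa,(\Delta^\pi-r_H)/2\}$. Then $\pi(N)$ maximizes $V^\pi$ over $F$ with probability at least
\[
1-|\Pi|e^{-2\kappa^2N}-\sum_{\pi\in F:\,\Delta^\pi>0}2Ne^{-2\rho_\pi^2(N-1)}.
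\]
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) From some iteration on, $S_N$ contains only policies that are awake infinitely often. Their counters tend to infinity, so by the strong law of large numbers their indices almost surely tend to $V_H^\pi$. Since $r_H<\Gamma$, $V^\pi<V^{\pi'}$ implies $V_H^\pi<V_H^{\pi'}$. Thus $\pi(N)$ maximizes $V^\pi$ over $S_N$ for all large $N$ with $S_N\neq\emptyset$. Now apply the Borel--Cantelli lemma to Theorem~\ref{thm:set}, or to (\ref{eq:M}).

(b) Hoeffding's inequality gives $\Pr\{S_N\ne F\}\le|\Pi|e^{-2\kappa^2N}$. Fix $b,\pi\in F$ with $\Delta^b=0<\Delta^\pi$, and write $\rho=\rho_\pi$, so that $V_H^b-V_H^\pi\ge2\rho>0$. On $\{S_N=F\}$,
\begin{equation}
{\Pr}_S\{\pi(N)=\pi\}\le e^{-2\rho^2\tau_N(\pi)}+e^{-2\rho^2\tau_N(b)}.
\label{eq:pair}
\end{equation}
Indeed, the counters are determined by the sets, and the bound is trivial if either is zero. Otherwise, as in~\cite{chang}, selecting $\pi$ requires overestimating $V_H^\pi$ or underestimating $V_H^b$ by at least $\rho$.

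For $\pi'\in F$, let $\ell$ be the last $n<N$ with $\pi'\notin S_n$, or $0$ if there is none. Then $\tau_N(\pi')\ge N-1-\ell$ and $\Pr\{\ell=m\}\le e^{-2\kappa^2m}\le e^{-2\rho^2m}$. Summing over $m=0,\ldots,N-1$ gives $E[e^{-2\rho^2\tau_N(\pi')}]\le Ne^{-2\rho^2(N-1)}$. Take expectations in (\ref{eq:pair}) over $\{S_N=F\}$ and sum over $\pi$.
\end{IEEEproof}

By (\ref{eq:trunc}), $\Pi_f^0\subseteq F\subseteq\Pi_f^{\alpha_H}$, and $F=\Pi_f^0$ for large $H$. A maximizer in (b) is therefore $\epsilon$-feasible optimal for every $\epsilon\ge\alpha_H$, and $0$-feasible optimal for large $H$.

\emph{Example.} The condition on $J_H^\pi$ in (b) is absent from~\cite[Theorem 3.2]{chang}, whose proof treats every awake policy as having $N$ reward samples. Consider two policies $p$ and $q$ that lead in one step to an absorbing state with no reward or cost. In that step, $p$ earns $1$ at cost $0$, and $q$ earns $0$ at a cost equally likely to be $0$ or $1$. Take $K=\beta=\gamma=1/2$, $H=4$, and $\epsilon=1/4$. Whether or not $q\in S_N$, that theorem would give
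\[
\Pr\{\pi(N)=q\}\le4e^{-N/32}+2e^{-9N/32}.
\]
Let $T$ be the first iteration at which $q$ is awake. This is the first positive time at which a simple symmetric random walk is nonpositive, so $T$ is almost surely finite and $E[T]=\infty$. On $\{T=N\}$ with $N\ge2$, FTAL selects $q$, the only unsampled policy. The displayed bound would then imply $E[T]<\infty$, a contradiction.

We now turn to the main result. If $S_n\ne\emptyset$, let $b_n$ maximize $V_H^\pi$ over $S_n$, with ties broken in a fixed order, and define the \emph{loss}
\[
d_n=V_H^{b_n}-V_H^{\pi(n)}\in[0,1].
\]
Put $d_n=0$ if $S_n=\emptyset$. For $\delta\ge0$, let $g_\pi$ be the least of the distances $|V_H^\pi-V_H^{\pi'}|$, $\pi'\in\Pi$, that exceed $\delta$, with $g_\pi=\infty$ if none does. Put
\[
G_\delta=\sum_{\pi\in\Pi}\frac1{g_\pi}.
\]
Since $g_\pi\ge\max\{\delta,\min\{\Delta_\pi^+,\Delta_\pi^-\}\}$, the quantity $G_\delta$ is at most the sum over $\Pi$ in (\ref{eq:chang}). Hence Theorems~\ref{thm:ftal} and~\ref{thm:auer} below imply (\ref{eq:chang}). Both use the following estimate for a single policy.

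\begin{lem}
\label{lem:sum}
Fix $L\ge0$. Put $Z_0^\pi=1$ and $Z_s^\pi=2\max\{|\hat V_s^\pi-V_H^\pi|,\sqrt{L/s}\}$ for $s\ge1$. Then for every $g>0$,
\[
E\Bigl[\sum_{s\ge0}Z_s^\pi\,\ind\{Z_s^\pi\ge g\}\Bigr]\le\frac{10+8L}{g}.
\]
\end{lem}
\begin{IEEEproof}
For $u>0$, at most $4L/u^2$ integers $s\ge1$ satisfy $2\sqrt{L/s}\ge u$. So by Hoeffding's inequality,
\[
\sum_{s\ge0}\Pr\{Z_s^\pi\ge u\}\le\ind\{u\le1\}+\frac{4L}{u^2}+\sum_{s\ge1}2e^{-su^2/2}\le\frac{5+4L}{u^2}.
\]
Since $z\ind\{z\ge g\}=\int_0^\infty\ind\{z\ge\max\{u,g\}\}\,du$, the expectation is at most
$(5+4L)\int_0^\infty\max\{u,g\}^{-2}\,du=(10+8L)/g$.
\end{IEEEproof}

\begin{thm}
\label{thm:ftal}
For FTAL, every $\delta\ge0$, and every $N\ge1$,
\[
0\le\frac1N\sum_{n=1}^NE_S[d_n]\le\delta+\frac{10\,G_\delta}{N}.
\]
\end{thm}
\begin{IEEEproof}
Take $L=0$, and consider an iteration with $d_n>\delta$. We claim that some $\pi\in\{\pi(n),b_n\}$ satisfies
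\begin{equation}
g_\pi\le d_n\le Z^\pi_{\tau_n(\pi)}.
\label{eq:charge}
\end{equation}
The left inequality holds for both policies by the definition of $g_\pi$. If $\tau_n(\pi(n))=0$, the right one holds for $\pi(n)$. Otherwise both policies have been sampled and $U_n(\pi(n))\ge U_n(b_n)$, so
\[
d_n\le\bigl(U_n(\pi(n))-V_H^{\pi(n)}\bigr)+\bigl(V_H^{b_n}-U_n(b_n)\bigr).
\]
The indices are sample means, and one of these two errors is at least $d_n/2$. This proves the claim.

Charge iteration $n$ to the pair $(\pi,\tau_n(\pi))$. The counter of $\pi$ increases in this iteration, so no pair is charged twice. Therefore
\begin{equation}
\sum_{n=1}^Nd_n\le\delta N+\sum_{\pi\in\Pi}\sum_{s\ge0}Z_s^\pi\,\ind\{Z_s^\pi\ge g_\pi\}.
\label{eq:total}
\end{equation}
Take $E_S$ and apply Lemma~\ref{lem:sum}.
\end{IEEEproof}

\subsection{The AUER algorithm performance}

AUER samples only $\pi(n)$, so the loss must be charged to that policy. The square-root term of the index makes this possible in almost every iteration.

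\begin{thm}
\label{thm:auer}
For AUER, every $\delta\ge0$, and every $N\ge1$,
\[
0\le\frac1N\sum_{n=1}^NE_S[d_n]\le\delta+\frac{(11+64\ln N)\,G_\delta}{N}.
\]
\end{thm}
\begin{IEEEproof}
If $G_\delta=0$, then $d_n\le\delta$ for all $n$. Otherwise $G_\delta\ge1$, because a finite $g_\pi$ is at most $1$.

Call iteration $n$ \emph{exceptional} if $S_n\neq\emptyset$, $\tau_n(b_n)\ge1$, and $U_n(b_n)<V_H^{b_n}$. Given the sets, $b_n$ is fixed. Hoeffding's inequality and a union bound over the possible values of its counter show that this event has probability at most $(n-1)n^{-16}$. Exceptional iterations thus contribute an expected total loss of at most $\sum_{n\ge2}n^{-15}<1\le G_\delta$.

Take $L=8\ln N$. In every other iteration $n\le N$ with $d_n>\delta$, (\ref{eq:charge}) holds for $\pi=\pi(n)$. This is clear if $\tau_n(\pi)=0$, and otherwise
\[
d_n\le U_n(b_n)-V_H^\pi\le U_n(\pi)-V_H^\pi\le Z^\pi_{\tau_n(\pi)}.
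\]
The counter of $\pi(n)$ increases, so (\ref{eq:total}) holds with the exceptional iterations omitted from its left side. By Lemma~\ref{lem:sum}, its right side has expectation at most $\delta N+(10+64\ln N)G_\delta$.
\end{IEEEproof}

Finally, we compare both algorithms with the optimal value $V^*=\max_{\pi\in\Pi_f^0}V^\pi$.

\begin{cor}
\label{cor:opt}
Assume that $r_H<\Gamma$ and that (M) holds with $\kappa>0$. Let $c_N=10$ for FTAL and $c_N=11+64\ln N$ for AUER. Then for every $N\ge1$,
\[
\Bigl|V^*-\frac1N\sum_{n=1}^NE[V_H^{\pi(n)}]\Bigr|
\le2r_H+\frac{|\Pi|}{N}\Bigl(\frac{c_N}{\Gamma-r_H}+\frac1{2\kappa^2}\Bigr).
\]
\end{cor}
\begin{IEEEproof}
If $\pi^*\in S_n\subseteq\Pi_f^0$, then $0\le V^*-V_H^{\pi(n)}\le r_H+d_n$. By (\ref{eq:M}), the expected number of other iterations is at most $|\Pi|/(2\kappa^2)$, and in each of them $|V^*-V_H^{\pi(n)}|\le1$. Apply Theorem~\ref{thm:ftal} or~\ref{thm:auer} with $\delta=r_H$. By (\ref{eq:trunc}), two policies whose truncated values differ by more than $r_H$ have different values, so their truncated values differ by at least $\Gamma-r_H$. Hence $G_{r_H}\le|\Pi|/(\Gamma-r_H)$.
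\end{IEEEproof}

If some $0$-feasible optimal policy has $J^{\pi^*}<K$, the error is therefore $O(\gamma^H+1/N)$ for FTAL and $O(\gamma^H+\ln N/N)$ for AUER, uniformly in large $H$.

The assumption $\Pi_f^0\ne\emptyset$ alone does not give convergence. Exchange the rewards of $p$ and $q$ in the example above, so that $V^*=V^q=1$. Since $p$ is always awake, $q$ can be selected only when it is awake, and the probability of that tends to $1/2$. For both algorithms and every $H\ge1$, the upper limit of the expected performance is then at most $1/2$.

\section{Concluding Remarks}

The proofs use only the finiteness of $\Pi$, the bounds (\ref{eq:trunc}), and the sampling model of Section II. The sizes of the state and action spaces play no role.

Inequality (\ref{eq:total}) holds on every sample path of FTAL, and its right side does not involve the sets $S_n$. Theorem~\ref{thm:ftal}, with an unconditional expectation, therefore remains valid even if these sets depend on the reward samples.

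\end{document}
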